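# The Limits of Selective Augmentation for Linear Classifiers in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective augmentation (LISA) seeks invariant predictors by mixing pairs of samples chosen by label and domain. We determine how far this approach can go for linear classifiers, at the population level, in the Gaussian mixture model used to analyze LISA. We allow any objective that selects $k$ samples by their labels and domains, applies a convex loss to their $k$ scores, and has a unique minimizer. Suppose an invariant classifier has error at most $\Phi(-c)$, there are two training domains, and test shifts are up to $R$ times the training shift. We prove that every such objective has worst-case worst-group error at least $\Phi(-M^*)$, where
$$M^*=\min_{u\ge0}\Big\{c+cu\,\frac{\Phi(u)-1/2}{\phi(u)}-\frac{Ru}{\sqrt k}\Big\}.$$
For even $k$ the bound is exact, and intra-domain LISA with a modified loss approaches it. In particular, no such objective can guarantee better than chance once $R$ exceeds $2.241\,c\sqrt k$. With $D$ training domains and no unseen ones, the smallest $k$ that guarantees better than chance is of order $\log D$ for fixed $c$. For quadratic losses it is of order $D$.

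## 1. Introduction

A classifier that relies on domain-related features can fail on groups that are rare in training (*subpopulation shifts*) and on domains it has never seen (*domain shifts*). Yao et al. (2022) proposed LISA to address both. It applies mixup (Zhang et al., 2018) to two kinds of pairs. Intra-label LISA (LISA-L) mixes across domains within a class, and intra-domain LISA (LISA-D) mixes across classes within a domain. For least-squares classifiers in a Gaussian mixture, under conditions on the signal and the spurious correlation, their two theorems state that LISA has smaller worst-group error than empirical risk minimization (ERM) and vanilla mixup, up to sampling error.

These comparisons leave open how close selective augmentation can get to an invariant predictor. One could change the pairing rule, the mixing weights, the number of mixed samples or the loss. We bound the effect of all these changes at once, provided that the loss stays convex and selection uses only labels and domains.

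Our **main contributions**, all for population minimizers over linear classifiers in that Gaussian model, are the following. (1) With two training domains, we prove a lower bound for all convex objectives on $k$ samples and show that it is exact for even $k$. It covers both kinds of shift, and it identifies intra-domain mixing as an optimal selection rule. (2) With $D$ domains, we show that order $\log D$ samples per loss term are necessary and sufficient to guarantee better than chance, while quadratic losses need order $D$. (3) We observe that convexity of each loss term is essential. With two domains, a standard pairwise objective that is convex only in expectation approaches the invariant error.

## 2. Preliminaries

Let $y\in\{\pm1\}$ be the label and $d$ one of $D$ training domains. A *group* is a pair $(y,d)$. As in Yao et al. (2022), the covariance and the difference of class means are shared by all domains:
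$$x\mid y,d\ \sim\ N(y\mu+\nu_d,\ \Sigma),\qquad \Sigma\succ0. \tag{1}$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a score $f(x)=b^\top x+b_0$, put
$$m=b^\top\mu,\qquad h_d=f(\nu_d),\qquad \tau=\sqrt{b^\top\Sigma b}.$$
On group $(y,d)$ the score has law $N(ym+h_d,\tau^2)$. The worst-group error of $\operatorname{sign}f$ is therefore $\Phi(-M)$, with *margin*
$$M=\big(m-\max_d|h_d|\big)/\tau .$$
Constant scores have margin $-\infty$.

For $c>0$, let $\mathcal P_D(c)$ be the set of models (1), in any dimension, that admit a score $f_*$ with $\tau=1$, $m\ge c$ and all $h_d=0$. This score is *invariant*: its law given the label does not depend on the domain. Its error is at most $\Phi(-c)$ on every group.

With two domains we write $d=\pm1$ and $h_d=\beta+dh$. For domain shifts, we test on all domains with offset $\frac{1+s}2\nu_1+\frac{1-s}2\nu_{-1}$, $|s|\le R$. The worst-group error is then $\Phi(-M_R)$, where
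$$M_R=\big(m-|\beta|-R|h|\big)/\tau .$$
The case $R=1$ is subpopulation shift. The score $f_*$ has $M_R\ge c$ for every $R$.

## 3. Selective Augmentation as a Convex $k$-Sample Objective

**Definition.** Let $\omega$ be a random element whose law does not depend on $(\mu,\nu,\Sigma)$. It specifies groups $(y_i,d_i)_{i\le k}$ and a convex function $\ell_\omega:\mathbb R^k\to\mathbb R$. Given $\omega$, draw $x_1,\dots,x_k$ independently from these groups. A *convex $k$-sample objective* is
$$F(f)=\mathbb E\,\ell_\omega\big(f(x_1),\dots,f(x_k)\big). \tag{2}$$
We require that $|\ell_\omega(v)|\le C_\omega e^{C\|v\|}$ with $\mathbb EC_\omega<\infty$, and that $F$ has a unique minimizer on each model in $\mathcal P_D(c)$.

The objective may depend on $c$, $R$ and the group proportions. Its *guaranteed margin*, $\underline M(F)$ or $\underline M_R(F)$, is the infimum over $\mathcal P_D(c)$ of the margin of its minimizer. With two domains, $F$ is *domain-symmetric* if exchanging the domain names in $\omega$ leaves it unchanged.

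**Methods covered.** If $\sum_iw_i=1$, then $f(\sum_iw_ix_i)=\sum_iw_if(x_i)$. Hence LISA has the form (2) with $k=2$, for any convex loss, any law of the mixing ratio $\lambda$, and any probability $p_{sel}$ of choosing LISA-L. It is domain-symmetric when the domains are equally frequent and $\lambda$ is symmetric about $1/2$, as in the analysis of Yao et al.

The form (2) also includes ERM, fixed group reweighting, vanilla and in-group mixup, extrapolation with negative weights, and convex penalties on the scores of a batch of size $k$. Averaging many loss terms in a minibatch does not increase $k$.

**An optimal family.** Let $k$ be even, $\delta\in(0,1)$ and $q\in(1,2]$. Choose a domain uniformly and draw $k/2$ samples of each class from it. Draw $\tilde y=\pm\delta$ uniformly, and set
$$\tilde x=\sum_{i=1}^k\frac{1+\tilde yy_i}{k}\,x_i,\qquad F_{\delta,q}(f)=\mathbb E\Big[\tfrac1q|f(\tilde x)|^q-\tilde yf(\tilde x)\Big].$$
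The mixed label is $\tilde y$. For $k=2$ this is LISA-D with $\lambda=(1\pm\delta)/2$, and $q=2$ gives least squares.

**Hard models.** All our lower bounds use the two-dimensional models
$$x=\big(\sigma y+s_d+\varepsilon z_1,\ \ cy+z_2\big),\qquad z\sim N(0,I_2),\quad\varepsilon>0. \tag{3}$$
The second coordinate is invariant, so (3) lies in $\mathcal P_D(c)$. The first has little noise but confounds the label with the domain. With two domains we take $s_d=d$.

## 4. Theoretical Analysis

Define
$$\psi(u)=\frac{\Phi(u)-1/2}{\phi(u)}=u+\frac{u^3}{3}+\frac{u^5}{3\cdot5}+\cdots,\qquad L(\rho)=\max_{u\ge0}\,u\big(\rho-\psi(u)\big).$$

**Theorem 1 (Error limit with subpopulation and domain shifts).** *Let $D=2$, $c>0$, $R\ge1$ and $k\ge1$, and put*
$$M^*=c\Big\{1-L\Big(\frac R{c\sqrt k}\Big)\Big\}.$$

*(a) For every $\xi>0$ and all small enough $\varepsilon$, each convex $k$-sample objective has a minimizer with $M_R\le M^*+\xi$ on model (3) for some $|\sigma|<R$. Hence $\underline M_R(F)\le M^*$. A single $\sigma$ works for all domain-symmetric objectives.*

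*(b) If $k$ is even, then $\underline M_R(F_{\delta,q})\to M^*$ as $(\delta,q)\to(0,1)$.*

For even $k$, the minimax worst-group error over convex $k$-sample objectives is thus exactly $\Phi(-M^*)$. Since $L(\rho)=\rho^2/4+O(\rho^4)$, the lost margin is about $R^2/(4ck)$ for large $k$. Moreover, $M^*>0$ if and only if
$$R<\rho_*\,c\sqrt k,\qquad \rho_*=\min_{u>0}\{\psi(u)+1/u\}\approx2.2404 .$$

This loss is present with infinite data. By the last sentence of (a), a domain-symmetric LISA cannot avoid it by tuning $p_{sel}$, the law of $\lambda$ or the convex loss, even with knowledge of the model.

The cause is that the domain and the noise enter the loss through the same $k$ scores. A convex loss that penalizes the domain effect $h$ must also penalize the noise level $\tau$, with at least $1/k$ of the strength. The minimizer then gives up some invariance in order to use the low-noise coordinate.

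To locate least-squares LISA relative to this limit, we use an elementary calculation.

**Proposition 1 (Least squares).** *Let $D=2$, with balanced classes and domains. Each objective below has guaranteed margin exactly $c-R^2/(4ck_{\rm eff})$.*

*(a) LISA with squared loss, symmetric $\lambda$ and $\chi=\mathbb E(2\lambda-1)^2>0$, where $k_{\rm eff}=2(1-p_{sel}+p_{sel}\chi)/(1+\chi)$.*

*(b) The objective $\mathbb E[(f(x_1)-y_1)^2+\Gamma d_1d_2f(x_1)f(x_2)]$, with independent uniform groups and $\Gamma\ge0$, where $k_{\rm eff}=1+\Gamma$.*

For $\Gamma>0$, the objective in (b) is convex but its individual terms are not. Its guaranteed margin tends to $c$ as $\Gamma\to\infty$. So Theorem 1 fails if convexity is required only in expectation.

**Table 1.** Worst-group error in the worst case over $\mathcal P_2(1)$, computed from the formulas above. The first four rows use squared loss. The radius is the value of $R$ at which the error reaches 50%.

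| Objective on pairs | $R=1$ | $R=3$ | Radius |
|---|---|---|---|
| LISA-L, $\lambda\sim\mathrm{Beta}(2,2)$ | 40.1% | >99.9% | 1.15 |
| LISA, $p_{sel}=1/2$ | 22.7% | 89.4% | 2.00 |
| LISA-D, $\lambda\sim\mathrm{Beta}(2,2)$ | 19.8% | 63.7% | 2.58 |
| LISA-D, $\lambda\to1/2$ | 19.1% | 55.0% | 2.83 |
| **Limit of all convex objectives** | **19.0%** | **46.4%** | **3.17** |
| Proposition 1(b), $\Gamma\to\infty$ | 15.9% | 15.9% | $\infty$ |

No convex objective on pairs extends the radius of least-squares LISA-D with $\mathrm{Beta}(2,2)$ weights by more than 23%.

The next theorem shows that, with many domains, pairs are insufficient even for subpopulation shifts. Let $T_n=\mathbb E\max_{j\le n}|Z_j|$ for independent standard normal $Z_j$, so that $T_n^2\sim2\log n$.

**Theorem 2 (Error limit with many domains).** *Let $D\ge4$, $n=\lfloor D/4\rfloor$, $c>0$ and $k\ge1$.*

*(a) Every convex $k$-sample objective satisfies*
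$$\underline M(F)\le\max\Big\{0,\ 2c-\sqrt{c^2+T_n^2/(4k)}\Big\}.$$
*If every $\ell_\omega$ is a polynomial of degree at most two, $T_n^2$ can be replaced by $n$.*

*(b) Choose a group $(y,d)$ uniformly, and let $\tilde x$ be the average of $k$ samples from it. The loss $e^{-yf(\tilde x)}$ gives $\underline M\ge\sqrt{c^2-2\log(2D)/k}$ whenever $kc^2>2\log(2D)$. The loss $(f(\tilde x)-y)^2$ gives $\underline M\ge c-D/(4ck)$.*

A positive guaranteed margin therefore requires $k>T_n^2/(12c^2)$, and $k>2\log(2D)/c^2$ suffices. For quadratic losses the corresponding thresholds are $n/(12c^2)$ and $D/(4c^2)$. With two domains the choice of loss changes the required $k$ only by a constant factor, but with many domains it changes it exponentially. The proofs are in Appendix A.

## 5. Related Work and Discussion

**Selective Mixup.** The model and both pairing rules are due to Yao et al. (2022). Teney et al. (2023) show that pair selection implicitly resamples the data, and find that this explains much of its empirical benefit. Wang et al. (2026) expand several invariant-learning objectives, including mixup, to predict when they suppress shortcuts. These works analyze given objectives, whereas Theorems 1 and 2 optimize over a whole class.

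**Anchor Regression.** Rothenhäusler et al. (2021) show that penalizing the domain-explained residual with weight $\gamma$ protects against shifts of size proportional to $\sqrt\gamma$. Proposition 1 is a classification analogue, with $k_{\rm eff}$ in the role of $\gamma$. Its part (b) is essentially their objective, with the penalty estimated by a product of independent terms. Such unbiased penalties appear in Arjovsky et al. (2019) and Rychener et al. (2022). Schneider et al. (2023) turn anchor regression into a minibatch augmentation. With domains as anchors and a convex loss, it has the form (2) with $k$ equal to the batch size.

**Limits of Invariant Learning.** Rosenfeld et al. (2021) and Kamath et al. (2021) exhibit failures of invariant risk minimization, and Wald et al. (2022) show that interpolating the training data can preclude invariance. Lohaus et al. (2020) show that common relaxations of fairness constraints can fail. Levy et al. (2020) bound the minibatch bias of particular robust risks, and Casalaina-Martin et al. (2017) study which statistics can be elicited by losses on several observations. We know of no earlier result giving the exact robustness limit of all convex losses on $k$ samples.

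## 6. Conclusion

For linear classifiers in the two-domain Gaussian mixture model, convex objectives on $k$ samples cannot guarantee the invariant error. For even $k$ we found their exact limit, and intra-domain selection approaches it. With many domains, the number of samples per loss term must grow.

The results do not cover nonlinear predictors, CutMix, pairing based on features, or group weights learned during training as in GroupDRO (Sagawa et al., 2020). The exact limit for odd $k$ and the constants in Theorem 2 remain open.

## A. Proofs of Theorem 1, Proposition 1 and Theorem 2

**Outline of the proof.** We first write the objective as a Gaussian smoothing $G$ of a convex function, where $G$ is the same for all models. We then prove a sharp bound on how fast the gradient of $G$ can turn. Applying it to the minimizers of two hard models gives Theorem 1(a). The guarantees follow from first-order optimality, and Theorem 2(a) from a comparison in convex order.

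### A.1 Reducing the objective

We have $F(f)=G(m,\mathbf h,\tau)$, where $\mathbf h=(h_d)_d$ and
$$G(m,\mathbf h,\tau)=\mathbb E\,\ell_\omega\big((my_i+h_{d_i}+\tau Z_i)_{i\le k}\big),\qquad Z\sim N(0,I_k).$$
With two domains we use the coordinates $(m,\beta,h,\tau)$. Subscripts on $G$ denote partial derivatives.

**Lemma 1.**

*(i) $G$ is convex. For $\tau>0$ it is smooth and $G_\tau>0$. With two domains, $G_{hh}\le kG_\tau/\tau$.*

*(ii) The minimizer and minimum of $F$ are continuous in the model parameters.*

*(iii) If the minimizer is nonconstant, with parameters $P=(m,\mathbf h,\tau)$, then $\nabla G(P)\cdot P=0$ and*
$$|m|\ge c\,\big(\tau+\mathbf h\cdot\nabla_{\mathbf h}G/G_\tau\big). \tag{4}$$

*Proof.* (i) $G$ is an average of convex functions, and the growth condition justifies differentiation. The function $\bar\ell_\omega(v,\tau)=\mathbb E_Z\ell_\omega(v+\tau Z)$ satisfies the heat equation $\partial_\tau\bar\ell_\omega=\tau\operatorname{tr}\nabla_v^2\bar\ell_\omega$. With $\mathbf d=(d_i)\in\{\pm1\}^k$,
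$$G_{hh}=\mathbb E\,\mathbf d^\top\nabla_v^2\bar\ell_\omega\,\mathbf d\le k\,\mathbb E\operatorname{tr}\nabla_v^2\bar\ell_\omega=kG_\tau/\tau.$$
Suppose $G_\tau=0$ at a point with $\tau>0$. Then, for almost every $\omega$, the positive semidefinite Hessian measure of $\ell_\omega$ integrates to zero against a Gaussian density. So $\ell_\omega$ and $F$ are affine, which contradicts uniqueness of the minimizer.

(ii) $F$ is jointly continuous in the score and the model. On any sphere around its minimizer, $F$ exceeds its value at the center. This persists for nearby models, and convexity then keeps their minimizers inside the sphere.

(iii) Rescaling $f$ rescales $P$, so $\nabla G(P)\cdot P=0$. Moving from $f$ in the direction $f_*$ fixes $\mathbf h$, changes $m$ at rate at least $c$, and changes $\tau$ at absolute rate at most $1$. Stationarity gives $c|G_m|\le G_\tau$. Thus
$$\tau G_\tau+\mathbf h\cdot\nabla_{\mathbf h}G=-mG_m\le|m|G_\tau/c.\qquad\square$$

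In the two-domain model (3), we have $h=b_1$, $\beta=b_0$, $m=\sigma b_1+cb_2$ and $\tau^2=\varepsilon^2b_1^2+b_2^2$. Put $\eta=b_1/\tau$ and $\theta=b_2/\tau$. Differentiating $F$ in $b_0,b_1,b_2$ at a nonconstant minimizer gives
$$\nabla G=G_\tau\cdot\Big(-\frac\theta c,\ 0,\ \frac{\sigma\theta}c-\varepsilon^2\eta,\ 1\Big),\qquad \frac m\tau=c\theta+\sigma\eta,\qquad\theta^2=1-\varepsilon^2\eta^2. \tag{5}$$

### A.2 A sharp inequality for Gaussian smoothing

Fix $u>0$. Write $\kappa=\psi(u)$, $K=u\kappa$ and $\psi'=\psi'(u)=1+K$. Define
$$r=\frac{\kappa}{u\psi'},\qquad t=u(1+r),\qquad a=\frac{2\kappa-t}u,\qquad\gamma=\psi'-\frac\kappa u.$$
The power series of $\psi$ gives $u<\kappa<u\psi'$. Hence $0<r<1$, $a>0$ and $0<\gamma<K$. From $t\kappa+t/u=t\psi'/u=\psi'+\kappa/u$ we obtain
$$t\kappa-a=\gamma,\qquad t\kappa-(1-r)=2K-\gamma,\qquad a+1-r=2rK. \tag{6}$$

**Lemma 2.** *Let $\zeta\sim N(0,1)$. Every convex $g:\mathbb R\to\mathbb R$ of at most exponential growth satisfies*
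$$\mathbb Eg(\pm t+r\zeta)\le\mathbb Eg(\zeta)\pm t\,\mathbb E[\zeta g(\zeta)]+a\,\mathbb E[(\zeta^2-1)g(\zeta)].$$

*Proof.* We count zeros, a classical method for such inequalities (Karlin and Novikoff, 1963). By reflection it suffices to treat the plus sign. Affine functions give equality. Every $g$ is an affine function plus a positive mixture of hinges $(z-v)_+$ and $(v-z)_+$, and these two hinges differ by an affine function. So it suffices to prove, for all $v$, that
$$H(v):=\mathbb E(\zeta-v)_++t\,\Phi(-v)+a\phi(v)-\mathbb E(t+r\zeta-v)_+\ge0.$$
Using $t-u=ru$, $2\Phi(u)-1=2\kappa\phi(u)$ and (6), we find
$$H(u)=\phi(u)(a+1-r-2rK)=0,\qquad H'(u)=\phi(u)(2\kappa-t-au)=0.$$
Both $H$ and $H'$ tend to zero at $\pm\infty$, and
$$H''(v)=\phi(v)\big[1+tv+a(v^2-1)\big]-r^{-1}\phi\big((v-t)/r\big).$$
Since $a>0$ and $r<1$, we have $H''>0$, and hence $H>0$, for large $|v|$.

Dividing $H''$ by $\phi((v-t)/r)$ gives $Q_1e^{Q_2}-1/r$, where $Q_1$ and $Q_2$ are polynomials of degree two. The derivative of this function is a cubic times $e^{Q_2}$. By Rolle's theorem, $H''$ has at most four zeros.

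Suppose $H$ is negative somewhere. Then it has a zero $v_1\ne u$. So $H'$ vanishes at $u$, strictly between $u$ and $v_1$, and in each of the two outer half-lines. These four zeros and the limits $H'(\pm\infty)=0$ give five zeros of $H''$, a contradiction. $\square$

The next proof adapts the usual derivation of cocoercivity (Nesterov, 2004, Theorem 2.1.5), with Lemma 2 in place of the quadratic upper bound.

**Lemma 3.** *Let $D=2$. Let $P,P'$ have noise levels $\tau,\tau'>0$, with $G(P)\le G(P')$ and $\nabla G(P')\cdot P'=0$. Then*
$$-\frac{\nabla G(P')\cdot P}{\tau}\ \ge\ \frac t{\sqrt k}\,\big|G_h(P')-G_h(P)\big|-a\,G_\tau(P)-(1-r)\,G_\tau(P').$$

*Proof.* Let $P=(m,\beta,h,\tau)$ and $Q=(m,\beta,h\pm t\tau/\sqrt k,\ r\tau)$. Put $\mathbf y=(y_i)$ and $\mathbf e=\mathbf d/\sqrt k$. Decompose $Z=\zeta\mathbf e+Z^\perp$, so that $\zeta$ is standard normal and independent of $(\omega,Z^\perp)$. Define the convex function
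$$g(z)=\mathbb E\,\ell_\omega\big(m\mathbf y+\beta\mathbf 1+h\mathbf d+\tau Z^\perp+\tau z\mathbf e\big).$$
Then $\mathbb Eg(\zeta)=G(P)$. Gaussian integration by parts and Lemma 1(i) give
$$\mathbb E[\zeta g(\zeta)]=\frac{\tau G_h(P)}{\sqrt k},\qquad\mathbb E[(\zeta^2-1)g(\zeta)]=\frac{\tau^2G_{hh}(P)}k\le\tau G_\tau(P).$$
The expected loss is even and convex in the coefficient of $Z^\perp$, so shrinking that coefficient cannot increase it. By Lemma 2,
$$G(Q)\le\mathbb Eg(\pm t+r\zeta)\le G(P)\pm\frac{t\tau}{\sqrt k}G_h(P)+a\tau G_\tau(P).$$
The tangent plane at $P'$ gives
$$G(Q)\ge G(P')+\nabla G(P')\cdot P\pm\frac{t\tau}{\sqrt k}G_h(P')-(1-r)\tau G_\tau(P').$$
Combine the two bounds and choose the better sign. $\square$

### A.3 Lower bound: proof of Theorem 1(a)

Let $\rho=R/(c\sqrt k)$, and let $u>0$ attain $L=L(\rho)$. The first-order condition gives $\rho=\kappa+u\psi'$ and $L=u^2\psi'$. For $0\le\alpha\le\bar\alpha:=\gamma/K<1$, define
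$$\kappa_\alpha=\kappa+\alpha L/u,\qquad\sigma_\alpha=c\sqrt k\,\kappa_\alpha.$$
Since $rL=K$, we have
$$R-\sigma_\alpha=\frac{c\sqrt k(1-\alpha)L}u,\qquad(\kappa+\kappa_\alpha)u=2K+\alpha L,\qquad t\kappa_\alpha=t\kappa+\alpha(K+L). \tag{7}$$

Suppose the claim fails. Then, along a sequence $\varepsilon\to0$, there are objectives whose minimizers have $M_R>M^*+\xi$ for all $|\sigma|<R$. The objective may vary along the sequence.

**Step 1: normalization.** These minimizers are nonconstant, and (5) gives $M_R\le c-(R-|\sigma|)|\eta|$. With $u_0=u(1-\xi/(cL))<u$, it follows from (7) that
$$\sqrt k\,|\eta|\le\frac{u_0}{1-\alpha}\qquad\text{whenever }|\sigma|\le\sigma_\alpha. \tag{8}$$
This is the only consequence of the margin assumption that we use. It implies $|\theta|\to1$ uniformly on $|\sigma|\le\sigma_{\bar\alpha}$. By Lemma 1(ii), $\theta$ eventually has constant sign on this interval. Replacing $\ell_\omega(v)$ by $\ell_\omega(-v)$ negates the minimizers and preserves (8). We may therefore assume $\theta\to1$.

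**Step 2: choosing two models.** Let $V(\sigma)$ be the minimum value of $F$. Exchanging the domain names replaces $V(\sigma)$, $\theta(\sigma)$ and $\eta(\sigma)$ by $V(-\sigma)$, $\theta(-\sigma)$ and $-\eta(-\sigma)$. So we may assume $V(-\sigma_0)\le V(\sigma_0)$.

Choose $\alpha\in[0,\bar\alpha]$ with $V(\sigma_\alpha)=V(-\sigma_0)$ if there is one. Otherwise take $\alpha=\bar\alpha$, in which case continuity gives $V(\sigma_\alpha)>V(-\sigma_0)$. Let $P$ and $P'$ be the parameters of the minimizers at $-\sigma_0$ and $\sigma_\alpha$. Then $G(P)\le G(P')$, with equality if $\alpha<\bar\alpha$.

Pass to a subsequence along which $\alpha$ converges, and keep the name $\alpha$ for the limit. With $N=G_\tau(P)+G_\tau(P')$, assume also that $G_\tau(P)/N\to\pi$ and $G_\tau(P')/N\to\pi'$, so $\pi+\pi'=1$. By (5),
$$\frac{G_h(P')-G_h(P)}{N\sqrt k}\to\kappa\pi+\kappa_\alpha\pi'.$$
Writing $\eta$ and $\eta'$ for the values at $P$ and $P'$, (5) also gives
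$$\frac{\nabla G(P')\cdot P}{\tau\,G_\tau(P')}=(\kappa+\kappa_\alpha)\sqrt k\,\eta+o(1),\qquad\frac{\nabla G(P)\cdot P'}{\tau'\,G_\tau(P)}=-(\kappa+\kappa_\alpha)\sqrt k\,\eta'+o(1).$$

**Step 3: the contradiction.** Divide Lemma 3 by $N$, take limits and use (8):
$$(\kappa+\kappa_\alpha)u_0\,\pi'\ge(t\kappa-a)\pi+\big(t\kappa_\alpha-(1-r)\big)\pi'.$$
As $t\kappa-a=\gamma>0$, this forces $\pi'>0$. Using $u_0<u$, (6) and (7), we get
$$\gamma\pi<(\gamma-\alpha K)\pi'. \tag{9}$$
Since $K>\gamma$, it follows that $\pi<(1-\alpha)\pi'$.

Inequality (9) also gives $\alpha<\bar\alpha$, so $G(P)=G(P')$ eventually. We can therefore apply Lemma 3 with $P$ and $P'$ exchanged:
$$\frac{(\kappa+\kappa_\alpha)u}{1-\alpha}\,\pi\ge\big(t\kappa-(1-r)\big)\pi+(t\kappa_\alpha-a)\pi'.$$
Substitute (6) and (7), and then use (9) and $\pi<(1-\alpha)\pi'$:
$$\big(\gamma+\alpha(K+L)\big)\pi'\le\gamma\pi+\frac{\alpha(2K+L)}{1-\alpha}\,\pi<(\gamma-\alpha K)\pi'+\alpha(2K+L)\pi'.$$
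The two ends are equal, which is a contradiction.

If the objectives are domain-symmetric, the minimizers at $\pm\sigma_0$ have the same $V$, $\theta$ and $|\eta|$. We can then take $\alpha=0$ throughout, and the argument needs the margin assumption only at $\sigma_0$. $\square$

### A.4 Intra-domain LISA: proof of Theorem 1(b)

Put $S=\sqrt{(1+\delta^2)/k}$. For $F_{\delta,q}$ we have
$$G=\tfrac1q\,\mathbb E\,|\tilde ym+\beta+dh+S\tau\zeta|^q-\delta^2m.$$
The objective is strictly convex and coercive, because $q>1$ and $\tilde x$ has a positive density. It is even in $\beta$, so the minimizer has $\beta=0$. Small positive multiples of $f_*$ give a negative value, so the minimizer has $m>0$.

Let $A_q(z)=\mathbb E[\operatorname{sign}(z+\zeta)|z+\zeta|^{q-1}]$, $v=|h|/(S\tau)$ and $w=\delta m/(S\tau)$. Differentiation gives
$$\frac{hG_h}{\tau G_\tau}=v\Psi,\qquad\Psi=\frac{A_q(v+w)+A_q(v-w)}{A_q'(v+w)+A_q'(v-w)}.$$
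By (4), on every model in $\mathcal P_2(c)$,
$$M_R=m/\tau-RSv\ge c(1+v\Psi)-RSv. \tag{10}$$

Suppose that $M_R\le M^*-\xi$, for a fixed $\xi>0$, along a sequence of models with $(\delta,q)\to(0,1)$. Since $M^*<c$, the equality in (10) gives $0<w\le\delta(c/S+Rv)$. After passing to a subsequence, there are two cases.

**Case 1: $v\to v_\infty<\infty$.** Then $w\to0$. The functions $A_q(z)$ and $A_q'(z)=\mathbb E[\zeta\operatorname{sign}(z+\zeta)|z+\zeta|^{q-1}]$ are jointly continuous on $[1,2]\times\mathbb R$, with $A_1=2\Phi-1$ and $A_1'=2\phi$. Thus $\Psi\to\psi(v_\infty)$. The right side of (10) tends to $c\{1-v_\infty(\rho-\psi(v_\infty))\}\ge M^*$.

**Case 2: $v\to\infty$.** Eventually $w\le v/2$. For $q\in(1,2]$, the function $A_q'(z)=(q-1)\mathbb E|z+\zeta|^{q-2}$ is a convolution of symmetric unimodal functions, so it is nonincreasing on $z\ge0$. Hence $A_q(z)\ge zA_q'(z)$ there, and $\Psi\ge v-w\ge v/2$. The right side of (10) tends to infinity.

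Both cases contradict the assumption. Together with part (a), this proves the claim. $\square$

### A.5 Least squares: proof of Proposition 1

Since $\mathbb E[\lambda^2+(1-\lambda)^2]=(1+\chi)/2$, expanding the squares gives
$$G^{\rm L}=(m-1)^2+\beta^2+\chi h^2+\tfrac{1+\chi}2\tau^2,\qquad G^{\rm D}=\chi(m-1)^2+\beta^2+h^2+\tfrac{1+\chi}2\tau^2.$$
LISA minimizes $p_{sel}G^{\rm L}+(1-p_{sel})G^{\rm D}$. In (b), $\mathbb E[d_if(x_i)]=h$, so $G=(m-1)^2+\beta^2+(1+\Gamma)h^2+\tau^2$. In both cases
$$G=A(m-1)^2+\beta^2+B(k_{\rm eff}h^2+\tau^2)\qquad\text{with }A,B>0.$$
The unique minimizer has $\beta=0$. Small positive multiples of $f_*$ give a value below $A$, so it also has $m>0$.

The derivations of (4) and (5) use only differentiability and $G_\tau>0$, so they apply here. With $\eta=h/\tau$, (4) yields
$$M_R\ge c(1+k_{\rm eff}\eta^2)-R|\eta|\ge c-R^2/(4ck_{\rm eff}).$$
On model (3) with $\sigma=R/2$, (5) gives $(k_{\rm eff}+\varepsilon^2)\eta=\sigma\theta/c$. Then $m>0$ forces $\theta>0$. As $\varepsilon\to0$, we get $\theta\to1$ and $M_R\to c-R^2/(4ck_{\rm eff})$. $\square$

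### A.6 Many domains: proof of Theorem 2

**Part (a).** Use model (3) with $\sigma=1/2$ and a fixed $\varepsilon$. Let $V(s)$ be the minimum of $F$ for offsets $s\in\mathbb R^D$. We may assume that all minimizers have positive margin, since otherwise the bound holds. In particular they have $m>0$.

**Step 1: models with equal values.** Form $n$ disjoint blocks of four domains. For each block, consider offsets that vanish outside it and equal $(w_1,-w_1,w_2,-w_2)$ on it, where $\max(|w_1|,|w_2|)=1$. These offsets form a connected, centrally symmetric set. On it, $V(s)-V(-s)$ is continuous and odd. So block $j$ has an offset $s^j$ with $V(s^j)=V(-s^j)$. Number the blocks so that $V(s^1)$ is smallest.

In the model $\pm s^j$, there is exactly one score with given $m$ and $\mathbf h=\beta\mathbf1+hs^j$. It has
$$\tau^2=\varepsilon^2h^2+(m\mp h/2)^2/c^2. \tag{11}$$
Let $P_\pm=(m_\pm,\ \beta_\pm\mathbf1+h_\pm s^1,\ \tau_\pm)$ be the minimizers for $\pm s^1$. If $h_+<0$, then by (11) the model $-s^1$ realizes the same $(m,\mathbf h)$ with smaller $\tau$. Since $G_\tau>0$, this contradicts $V(s^1)=V(-s^1)$. So $h_+\ge0$, and likewise $h_-\le0$.

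Some convex combination of $P_+$ and $P_-$ therefore has the form $\bar P=(\bar m,\bar\beta\mathbf1,\bar\tau)$, with $\bar m>0$ and $G(\bar P)\le V(s^1)$.

**Step 2: exchanging noise for a domain effect.** Put $\Lambda=T_n/\sqrt k$. Let $J$ be uniform on $\{1,\dots,n\}$, and let $\iota$ be an independent uniform sign. We claim that, for $0\le h\le\bar\tau\Lambda$,
$$\mathbb E\,G\Big(\bar m,\ \bar\beta\mathbf1+\iota hs^J,\ \sqrt{\bar\tau^2-h^2/\Lambda^2}\Big)\le G(\bar P). \tag{12}$$

Fix $\omega$. The vectors $v_j=(s^j_{d_i})_{i\le k}$ have disjoint supports and squared norms at most $k$. For $g\sim N(0,I_n)$, the vector $W=k^{-1/2}\sum_jg_jv_j$ thus has covariance at most $I_k$. Choose an independent centered Gaussian $W'$ with $W+W'\sim N(0,I_k)$. With an independent $Z'\sim N(0,I_k)$,
$$\bar\tau Z\overset{\rm law}=\sqrt{\bar\tau^2-h^2/\Lambda^2}\,Z'+(h/\Lambda)(W+W').$$
Realize $J=\arg\max_j|g_j|$ and $\iota=\operatorname{sign}g_J$. By symmetry, $\mathbb E[W+W'\mid J,\iota]=\iota\Lambda v_J$. Jensen's inequality, conditionally on $(Z',J,\iota)$, proves (12).

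If the losses are quadratic, (12) also holds with $\Lambda=\sqrt{n/k}$. Indeed, $\iota hv_J$ is centered with covariance at most $(h^2k/n)I_k$. At a fixed mean, the expectation of a convex quadratic is monotone in the covariance.

**Step 3: bounding the margin.** For each $h$, some outcome $(J,\iota)$ in (12) has value at most $V(s^1)$. Every score in the model $\iota s^J$ has value at least $V(s^1)$. Since $G$ is strictly increasing in $\tau\ge0$, (11) gives
$$(\bar m-h/2)^2\ge c^2\big(\bar\tau^2-h^2/\Lambda_\varepsilon^2\big),\qquad\Lambda_\varepsilon^{-2}:=\Lambda^{-2}+\varepsilon^2.$$
The quantity $\bar m-h/2$ is positive at $h=0$ and cannot vanish for $h<\bar\tau\Lambda_\varepsilon$. Taking $h=z\bar\tau\Lambda_\varepsilon$, we obtain
$$\frac{\bar m}{\bar\tau}\ge\max_{0\le z\le1}\Big\{\frac{z\Lambda_\varepsilon}2+c\sqrt{1-z^2}\Big\}=\sqrt{c^2+\Lambda_\varepsilon^2/4}.$$

One of $P_\pm$ has $m/\tau$ at least this large. For that minimizer, (11) gives $|h|\ge2(m-c\tau)$. Also $\max_d|h_d|\ge|h|$, because $s^1$ takes both values $\pm1$. Hence
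$$M\le2c-m/\tau\le2c-\sqrt{c^2+\Lambda_\varepsilon^2/4}.$$
Letting $\varepsilon\to0$ proves (a).

**Part (b).** Both objectives are strictly convex and coercive. For the exponential loss,
$$G=\frac1{2D}\sum_{y,d}\exp\Big(-m-yh_d+\frac{\tau^2}{2k}\Big).$$
The score $kcf_*$ has value at most $e^{-kc^2/2}$, while constant scores have value at least $1$. So the minimizer is nonconstant, and each of its summands is at most $2De^{-kc^2/2}$. Taking logarithms and applying the AM–GM inequality gives
$$\frac{m+yh_d}\tau\ge\frac\tau{2k}+\frac{kc^2/2-\log(2D)}\tau\ge\sqrt{c^2-2\log(2D)/k}.$$

For the squared loss, $G=(m-1)^2+\|\mathbf h\|^2/D+\tau^2/k$. As in Section A.5, the minimizer has $m>0$. With $\eta=\max_d|h_d|/\tau$, (4) gives
$$M\ge c(1+k\eta^2/D)-\eta\ge c-D/(4ck).\qquad\square$$
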